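# SHARP FAILURE PROBABILITY OF COMPLETE DICTIONARY UPDATE WITH A KNOWN BERNOULLI PATTERN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dictionary update recovers a dictionary and its sparse coefficients when the positions of the nonzero coefficients are given. For an invertible $m\times m$ dictionary and noiseless data, linear least squares solves this problem whenever the solution is unique up to scaling. This paper determines the probability that uniqueness fails under an iid Bernoulli($\theta$) pattern. For Gaussian coefficients we give an explicit formula whose *relative* error vanishes as $m\to\infty$, uniformly in $\theta$ and in the number of samples. It yields matching necessary and sufficient conditions even for exponentially small failure probabilities. The same formula holds for arbitrary nonzero values independent of the pattern, provided $\theta\le\theta_0<1/2$, and the constant $1/2$ is optimal. For $\theta$ bounded away from $0$ and $1$, we also find the asymptotics for every fixed iid law of nonzero values, and show that constant values are asymptotically the worst case.

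***Index Terms*—** Bilinear inverse problem, dictionary update, sample complexity, error exponent, universality

## 1. INTRODUCTION

Dictionary learning seeks a factorization $\boldsymbol Y=\boldsymbol D\boldsymbol X$ of training data in which $\boldsymbol X$ is sparse. Methods such as K-SVD [1] and SimCO [2] repeatedly estimate the support of $\boldsymbol X$ and then refit both factors on that support. The refitting step, called dictionary update, is itself bilinear. A basic question is how many samples it needs in order to succeed with probability $1-\varepsilon$.

Building on [3], Yu, Dai, Cvetković and Zhu [4] turned the update of a complete dictionary into a linear problem. Their main result [4, Theorem 2] states a necessary bound $n\ge\max(n_1,n_2)$ on the number of Bernoulli-Gaussian samples. The journal version [5] clarifies that such bounds make certain necessary conditions likely, and that they bound the recovery probability neither from above nor from below. Deterministic rank and matching criteria for uniqueness are known from network component analysis [6, 7]. For unknown patterns, identifiability was proved from $O(m\log m)$ random samples in [8], and under deterministic conditions in [9]. None of these results determines the probability of failure.

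This paper treats square invertible dictionaries with a known Bernoulli($\theta$) pattern, as $m\to\infty$. It makes three contributions.

1. For Gaussian coefficients, the failure probability is determined up to a factor $1+o(1)$, for all $\theta$ and $n$. This replaces [4, Theorem 2] with matching necessary and sufficient conditions.
2. For $\theta\le\theta_0<1/2$, the formula is universal. The nonzero values may be discrete, dependent or deterministic, as long as they are independent of the pattern. Genericity arguments do not apply to such values.
3. For $\theta$ bounded away from $0$ and $1$, the failure probability is determined for every fixed iid law of nonzero values. This locates the density at which universality ends and gives the exact error exponent.

## 2. BILINEAR DICTIONARY UPDATE AND A RANK CRITERION

Let $\boldsymbol Y=\boldsymbol D_0\boldsymbol X_0$, where $\boldsymbol D_0\in\mathbb R^{m\times m}$ is invertible, $m\ge2$, and $\boldsymbol X_0\in\mathbb R^{m\times n}$ has support $\Omega$. The update problem is

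$$\text{find }\boldsymbol D,\boldsymbol X\quad\text{s.t.}\quad \boldsymbol Y=\boldsymbol D\boldsymbol X,\quad \mathscr P_{\Omega^c}(\boldsymbol X)=\boldsymbol 0,\tag{1}$$

where $\mathscr P_{\Omega^c}$ extracts the entries outside $\Omega$. The linear formulation of [4] is

$$\text{find }\boldsymbol H,\boldsymbol X\quad\text{s.t.}\quad \boldsymbol H\boldsymbol Y=\boldsymbol X,\quad \mathscr P_{\Omega^c}(\boldsymbol X)=\boldsymbol 0.\tag{2}$$

**Definition 1** (Unique Recovery [4])**.** Recovery is unique if every solution of (1) equals $(\boldsymbol D_0\boldsymbol\Sigma,\boldsymbol\Sigma^{-1}\boldsymbol X_0)$ for an invertible diagonal $\boldsymbol\Sigma$. Otherwise recovery *fails*.

Let $\Omega_i$ be the support of row $i$ of $\boldsymbol X_0$, and let $Z_i=[n]\setminus\Omega_i$. Let $\boldsymbol M_i$ be the submatrix of $\boldsymbol X_0$ with rows $[m]\setminus\{i\}$ and columns $Z_i$. The following criterion is known [5, 6]; we include its short proof.

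**Lemma 1** (Rank Criterion)**.** *Recovery is unique if and only if every $\boldsymbol M_i$ has independent rows. Equivalently, $\boldsymbol H\boldsymbol D_0$ is diagonal for every solution of (2).*

*Proof.* Suppose every $\boldsymbol M_i$ has independent rows. If $\boldsymbol g^T\boldsymbol X_0$ vanishes on $Z_i$, then $\boldsymbol g$ is a multiple of $\boldsymbol e_i$. Hence $\boldsymbol H\boldsymbol D_0$ is diagonal in (2). Also $\boldsymbol X_0$ has rank $m$, so every $\boldsymbol D$ in (1) is invertible and its inverse solves (2).

Conversely, suppose $\boldsymbol h\ne\boldsymbol 0$, $h_i=0$, and $\boldsymbol h^T\boldsymbol X_0$ vanishes on $Z_i$. Then $\boldsymbol G=\boldsymbol I+\boldsymbol e_i\boldsymbol h^T$ is invertible and not diagonal. Taking $\boldsymbol X=\boldsymbol G\boldsymbol X_0$ and $\boldsymbol D=\boldsymbol H^{-1}=\boldsymbol D_0\boldsymbol G^{-1}$ solves both problems. ∎

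## 3. EXACT DICTIONARY RECOVERY

**Definition 2** (Coefficient Model)**.** Let $\boldsymbol X_0=\boldsymbol W\odot\boldsymbol V$. The entries of $\boldsymbol W$ are iid Bernoulli($\theta$), with $0<\theta<1$. The real matrix $\boldsymbol V$ has no zero entries and is independent of $\boldsymbol W$. We say that $\boldsymbol V$ has *collision parameter* $\kappa\in[0,1]$ if its entries are independent and $\sum_v\mathbb P(V_{ij}=v)^2\le\kappa$ for all $i,j$.

Gaussian values have $\kappa=0$, random signs have $\kappa=1/2$, and deterministic values have $\kappa=1$. Write $q=1-\theta$ and $k=m\theta$, and let $P_f$ be the probability that recovery fails.

By Lemma 1, each of two events identified in [5] causes failure:

$$\mathcal A=\{|Z_i|\le m-2\text{ for some }i\},\qquad \mathcal B=\{\Omega_r\subseteq\Omega_i\text{ for some }r\ne i\}.$$

Let $K\sim\mathrm{Bin}(n,\theta)$ and $N=n-K$. The probability that a given row has too few zeros, and the probability that its support lies inside that of another row, are respectively

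$$\alpha=\mathbb P(N\le m-2),\qquad \beta=\mathbb E\big[1-(1-\theta^K)^{m-1}\big].$$

**Theorem 1** (Universal Failure Probability)**.** *In the model of Definition 2, assume one of the following, with $\theta_0$ and $\kappa$ fixed:*

- *(a) $\boldsymbol V$ is arbitrary and $\theta\le\theta_0<1/2$;*
- *(b) $\boldsymbol V$ has collision parameter $\kappa$ and $\theta\le\theta_0<1/(1+\kappa)$;*
- *(c) $\boldsymbol V$ has independent atomless entries, for example Gaussian, and $\theta\in(0,1)$ is arbitrary.*

*Then, as $m\to\infty$,*

$$P_f=(1+o(1))\big(1-e^{-m(\alpha+\beta)}\big),\tag{3}$$

*uniformly in $n$, $\theta$, $\boldsymbol D_0$ and the law of $\boldsymbol V$.*

**Corollary 1** (Necessary and Sufficient Bounds)**.** *In the setting of Theorem 1, fix $\eta\in(0,1)$. For all large $m$ and all $\varepsilon\in(0,1/2]$,*

$$m(\alpha+\beta)\le(1-\eta)\log\tfrac1{1-\varepsilon}\ \Longrightarrow\ P_f\le\varepsilon\ \Longrightarrow\ m(\alpha+\beta)\le(1+\eta)\log\tfrac1{1-\varepsilon}.$$

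*Moreover, let $n_*=\max\{m/q,\ (\log m)/\theta\}$. Then $P_f\to0$ if $n\ge(1+\eta)n_*$, and $P_f\to1$ if $n\le(1-\eta)n_*$.*

*Remark 1.* Fix $k$, and let $n=\frac mk(\log m+\log\log m+x+o(1))$. By (3), together with (6) and (8) below, the recovery probability tends to $\exp(-(1-e^{-k})e^{-x})$. For fixed $\varepsilon$, the bound $n_2$ of [4] is $(2+o(1))\frac mk\log m$. It is therefore not necessary in this regime, being too large by a factor of two.

At higher densities a third obstruction matters: two rows of some $\boldsymbol M_i$ may agree up to sign.

**Theorem 2** (Failure Probability at Linear Sparsity)**.** *Fix $0<\theta_1\le\theta_0<1$ and a nonzero random variable $\xi$ with $\kappa=\sum_v\mathbb P(\xi=v)^2>0$. Put $w=2$ if $\mathbb P(\xi=v)=\mathbb P(\xi=-v)$ for all $v$, and $w=1$ otherwise. Define*

$$\sigma=q^2+\theta^2\kappa,\qquad \tau=w\binom{m-1}{2}(\theta+q\sigma)^n.$$

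*If the entries of $\boldsymbol V$ are iid copies of $\xi$, then, uniformly in $n$ and $\theta\in[\theta_1,\theta_0]$,*

$$P_f=(1+o(1))\big(1-e^{-m(\alpha+\beta+\tau)}\big).\tag{4}$$

*In the same range, and uniformly over all $\boldsymbol V$ in Definition 2, $P_f$ is at most $1+o(1)$ times its value for $\xi\equiv1$.*

**Corollary 2** (Error Exponent)**.** *Fix $\theta\in(0,1)$ and an iid law of nonzero values, with $\kappa=\sum_v\mathbb P(\xi=v)^2\ge0$. If $n/m\to\bar n\in(1/q,\infty)$, then*

$$-\tfrac1n\log P_f\to\min\big\{\mathrm{KL}(1/\bar n\,\|\,q),\ -\log(\theta+q^2),\ -\log(\theta+q\sigma)\big\},$$

*where $\mathrm{KL}$ is the binary relative entropy.*

*Remark 2.* The density limits in Theorem 1 are optimal. If $\kappa>0$ and $\theta\ge1/(1+\kappa)$ is fixed, then $\sigma\ge q$, so $\tau\ge(m-2)\beta/2$. For $n=m^2$ we have $\alpha=o(\beta)$ by (6), and (3) is then too small by an unbounded factor.

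*Remark 3.* The independence of $\boldsymbol V$ from $\boldsymbol W$ cannot be dropped. With probability at least $1-nm\theta q^{m-1}$, no column of $\boldsymbol W$ has exactly one nonzero entry. Values chosen after seeing $\boldsymbol W$ can then make every column sum to zero, and recovery fails.

The closest probabilistic results concern random matrices. Costello and Vu [10] showed that the rank of a randomly sparsified matrix is, with probability $1-o(1)$ over a range of densities, independent of its nonzero weights. Sharp singularity asymptotics are known for square matrices with iid discrete entries [11–13], and the competition between zero rows and equal rows already appears in [12]. For non-identically distributed entries, [14] gives exponential bounds without a sharp rate. Here we need relative precision for arbitrary weights and for $m$ overlapping matrices of random widths. The key step is Lemma 6. It iterates an averaging argument of Ferber, Kwan and Sauermann [15], which derives from [16], so that every surplus column contributes a further factor $o(1)$.

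## 4. PROOF OF THE UNIVERSAL FORMULA

### 4.1. Reductions

Sections 4.1–4.5 serve both theorems. Constants $c,C>0$ may change from line to line and depend only on the fixed parameters. Conditioning on $\boldsymbol V$ reduces arbitrary values to deterministic values, for which $\kappa=1$. We therefore assume that $\boldsymbol X_0$ has independent entries.

To prove uniformity, it suffices to show that every sequence of instances with $m\to\infty$ has a subsequence on which the claim holds. We pass to subsequences freely, so each quantity in a case distinction either is bounded or tends to infinity.

Put

$$\lambda=n\theta,\qquad\mu=m(\alpha+\beta),\qquad\pi_1=(1-\theta q)^n=(\theta+q^2)^n.$$

Then $\pi_1=\mathbb P(\Omega_r\subseteq\Omega_i)=\mathbb E q^N$ and $q^n\le\pi_1\le\beta\le(m-1)\pi_1$. We use two binomial facts:

$$\frac{\mathbb P(N=j+1)}{\mathbb P(N=j)}=\frac{(n-j)q}{(j+1)\theta},\tag{5}$$

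$$\mathbb P(N\le j)\le(2/q)^j\,\mathbb E(q/2)^N\le(2/q)^j\pi_1e^{-nq^2/2}.\tag{6}$$

The rows are independent, so $\mathbb P(\mathcal A)=1-(1-\alpha)^m$ and $\mathbb P(\mathcal B)\ge1-(1-q^n)^m$. If $m\alpha\to\infty$ or $mq^n\to\infty$, both sides of (3) and (4) tend to $1$. Assume therefore that both quantities are bounded. Then

$$m\alpha=O(1),\qquad nq\ge m-2,\qquad me^{-\lambda}=O(1).\tag{7}$$

The second statement holds because $\mathbb P(N\le\lceil nq\rceil)\ge1/2$. The third is clear if $\lambda>\log^2m$. Otherwise $n\theta^2\to0$, so $q^n\sim e^{-\lambda}$.

By (7), $k\le2\lambda$ and $\Delta:=n-m+2\ge\lambda$. There are three regimes:

- **I:** $\lambda=O(\log m)$. Then $\theta=O(\log m/m)$ and $q^n\sim e^{-\lambda}$.
- **II:** $\lambda/\log m\to\infty$ and $q$ is bounded away from $0$.
- **III:** $q\to0$. This occurs only in Theorem 1(c).

In regimes I and II, case (c) is an instance of case (b) with $\kappa=0$.

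### 4.2. The Two Elementary Obstructions

**Lemma 2.** $\mathbb P(\mathcal A\cup\mathcal B)=(1+o(1))(1-e^{-\mu})$.

*Proof in regime I.* Let $b=1-q^{m-1}$ and $\beta_0=\mathbb P(K=0)+b\,\mathbb P(K=1)$. We have

$$0\le\beta-\beta_0\le m\,\mathbb E[\theta^K;K\ge2]=O(m\lambda^2\theta^2q^n)=o(q^n).$$

Thus rows with at least two nonzeros contribute $o(\min\{1,\mu\})$ to $\mathbb P(\mathcal B)$, and

$$\beta\sim\beta_0\sim(1+\lambda b)e^{-\lambda}.\tag{8}$$

Call a row *bad* if it has at most $m-2$ zeros, or is zero, or has a single nonzero whose column contains another nonzero. These types are disjoint, since the first requires at least $\Delta\ge\lambda$ nonzeros. We claim that, for fixed $\ell$,

$$\mathbb P(\text{rows }1,\dots,\ell\text{ are bad})\sim(\alpha+\beta_0)^\ell.$$

Given these $\ell$ rows, the other rows hit distinct columns independently, each with probability $1-q^{m-\ell}\sim b$. This gives the lower bound.

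If $k\to\infty$, then $b\to1$, and the upper bound $(\alpha+\mathbb P(K\le1))^\ell$ suffices. If $k=O(1)$, then $n/m\to\infty$, and (6) gives $\alpha\le e^{-cn}=o(\beta_0^\ell)$. The probability that all $\ell$ rows have at most one nonzero and two of them share a column is $O(\lambda^\ell e^{-\ell\lambda}/n)=o(\beta_0^\ell)$. The remaining outcomes contribute at most $\beta_0^\ell$. This proves the claim.

The $\ell$-th factorial moment of the number of bad rows is therefore $(1+o(1))\mu^\ell$. The lemma follows from Bonferroni's inequalities if $\mu=O(1)$, and from Chebyshev's inequality if $\mu\to\infty$.

*Proof in regimes II and III.* Here $\lambda q/\log m\to\infty$, so $m\beta\le m^2e^{-\lambda q}\to0$. Since $m\alpha=O(1)$, it suffices to prove

$$\mathbb P(\mathcal A\cup\mathcal B)=\mathbb P(\mathcal A)+m\beta+o(\mu).\tag{9}$$

First consider regime III with $nq^2\le m/10$. For $j=\lfloor(m-2)/2\rfloor$ we have $\alpha\ge(nq/j)^j\theta^n\ge2^j\theta^n$, whereas $\pi_1\le\theta^ne^{m/5}$. Hence $m\beta=o(\alpha)$, and (9) holds.

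In all other cases $\lambda q^2/\log m\to\infty$. Write $\mathcal B_{ir}=\{\Omega_r\subseteq\Omega_i\}$. For $r\ne r'$, a column $\boldsymbol x$ with $x_{r'}\ne0$ and $x_r=x_{i'}=0$ is allowed by $\mathcal B_{ir}$ and forbidden by $\mathcal B_{i'r'}$. Consequently

$$\mathbb P(\mathcal B_{ir}\cap\mathcal B_{i'r'})\le(1-\theta q-\theta q^2)^n\le\pi_1e^{-\lambda q^2}.$$

Bonferroni's inequality, applied to the $m$ events $\bigcup_i\mathcal B_{ir}$, gives $\mathbb P(\mathcal B)\sim m\beta$.

It remains to show $\mathbb P(\mathcal A\cap\mathcal B)=o(\mu)$. In regime II with $n/m\to\infty$, (6) gives $\alpha=o(\pi_1)$, which suffices. Otherwise $k/\log m\to\infty$. By (5) and (7),

$$\mathbb P(N=j-1)\le\tfrac{j}{m-2}\,\mathbb P(N=j)\qquad(j\le m-2),$$

so $\mathbb P(N\le m/2)\le\alpha e^{-cm}$. Conditioning on row $t$ now gives

$$\mathbb P(|Z_t|\le m-2,\ \mathcal B_{ir})\le\begin{cases}\alpha\pi_1,&t\notin\{i,r\},\\ \alpha\theta^{\lambda},&t=r,\\ \alpha(q^{m/2}+e^{-cm}),&t=i.\end{cases}\tag{10}$$

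Each bound is $o(\alpha m^{-3})$. Summing over $t,i,r$ proves (9). ∎

If $\mu\to\infty$, Lemma 2 finishes the proof. From now on assume $\mu=O(1)$. Then

$$m\lambda e^{-\lambda}=O(1)\quad\text{whenever }k\to\infty.\tag{11}$$

This follows from (8) in regime I and is immediate in the other regimes.

A *circuit* of $\boldsymbol M_i$ is a minimal dependent set of its rows. Circuits of size one correspond to $\mathcal B$. For Theorem 1, it remains to show that larger circuits occur outside $\mathcal A\cup\mathcal B$ with probability $o(\mu)$.

### 4.3. Anti-Concentration

Let $\rho_s$ be the supremum of $\mathbb P(\sum_{t=1}^sh_tx_t=v)$. The supremum is over real $v$, nonzero $h_t$, and independent entries $x_t$ from the model with collision parameter $\kappa$. By conditioning, $\rho_s$ is nonincreasing in $s$.

**Lemma 3.** *With $p=\min\{\theta,q\}$ and $\sigma=q^2+\theta^2\kappa$:*

- *(i) $1-\rho_s\ge\frac12(1-e^{-2ps})$ and $\rho_s\le(2ps)^{-1/2}$;*
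- *(ii) $\rho_2\le\sigma$ and $\rho_3\le\sigma-pq^3/48$.*

Part (i) is standard, and estimates related to (ii) appear in [12].

*Proof.* (i) Condition on the values. A Bernoulli($\theta$) variable is a fair coin with probability $2p$ and a constant otherwise. Let $J\sim\mathrm{Bin}(s,2p)$ count the fair coins.

Erdős's inequality [17] states that a sum of $J$ fair coins with nonzero weights takes any given value with probability at most $2^{-J}\binom J{\lfloor J/2\rfloor}$. This is at most $1/2$ for $J\ge1$, and always at most $(J+1)^{-1/2}$. Now use $\mathbb P(J=0)\le e^{-2ps}$, $\mathbb E(J+1)^{-1}\le1/(2ps)$ and Jensen's inequality.

(ii) Let $f(u)=\mathbb P(h_1x_1=u)$, $g(u)=\mathbb P(-h_2x_2=u)$ and $g_v(u)=g(u-v)$. Their squared $\ell_2$ norms are at most $\sigma$. Hence

$$\mathbb P(h_1x_1+h_2x_2=v)=\langle f,g_v\rangle\le\sigma-\tfrac12\|f-g_v\|^2,$$

which bounds $\rho_2$.

Let $z\ne0$ and $L=\lceil2/q\rceil\le3/q$. We have $g(0)=q$, while one of $g(z),\dots,g(Lz)$ is at most $q/2$. By Cauchy–Schwarz, $\|g-g_z\|^2\ge q^2/(4L)\ge q^3/12$. Therefore

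$$\|f-g_v\|^2+\|f-g_{v'}\|^2\ge q^3/24\qquad(v'\ne v).$$

The variable $v-h_3x_3$ equals $v$ with probability $q$ and differs from $v$ with probability $\theta$. Thus $\mathbb E\|f-g_{v-h_3x_3}\|^2\ge pq^3/24$, which bounds $\rho_3$. ∎

When $\theta\le\theta_0<1$, we have $p\ge(1-\theta_0)\theta$, so

$$1-\rho_s\ge c\min\{s\theta,1\}.\tag{12}$$

The next lemma exposes vectors one at a time, a method going back to Komlós [18]. A vector is *full* if it has no zero coordinate.

**Lemma 4.** *Let $\boldsymbol z_1,\dots,\boldsymbol z_L\in\mathbb R^t$ be independent, with $\mathbb P(\boldsymbol h^T\boldsymbol z_j\ne0)\ge\gamma$ for every full $\boldsymbol h$. For $0<y\le1$, the probability that $\{\boldsymbol z_1,\dots,\boldsymbol z_L\}^\perp$ contains a full vector and has dimension at least $v$ is at most*

$$y^{v-t}\big(1-(1-y)\gamma\big)^L.$$

*Proof.* Let $E_j=\{\boldsymbol z_1,\dots,\boldsymbol z_j\}^\perp$. Set $Q_j=y^{t-\dim E_j}$ if $E_j$ contains a full vector, and $Q_j=0$ otherwise. When $Q_{j-1}>0$, the dimension drops at step $j$ with conditional probability at least $\gamma$. Hence $\mathbb EQ_L\le(1-(1-y)\gamma)^L$. On the stated event $Q_L\ge y^{t-v}$, so Markov's inequality applies. ∎

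Let $U_s$ be the expected number of pairs $(i,S)$ such that $S$ is a circuit of $\boldsymbol M_i$ of size $s$. Apply Lemma 4 to $\boldsymbol z_j=(\boldsymbol X_0)_{S,j}\mathbf 1\{j\in Z_i\}$ with $v=1$. This gives

$$U_s\le m\binom ms y^{-s}\big(1-q(1-y)(1-\rho_s)\big)^n.\tag{13}$$

### 4.4. Short Circuits

This subsection and the next concern regimes I and II. There are constants $s_0\ge1$ and $c_1>0$ such that

$$1-\rho_s\ge(1+c_1)\theta\qquad(s>s_0).\tag{14}$$

For Theorem 1, take $s_0=1$, because $1-\sigma=\theta(2-\theta(1+\kappa))$. For Theorem 2, use Lemma 3(i) to choose $s_0$ with $\rho_{s_0}\le(1-\theta_0)/2$.

If $n/m\to\infty$, put $\delta=1$. If $n=O(m)$, then $k\ge c\log m$ by (7), and we put $\delta=k^{-1/4}$.

**Lemma 5.** *The probability that $\mathcal B$ does not occur and some $\boldsymbol M_i$ has a circuit of size in $(s_0,\delta m]$ is $o(\mu)$.*

*Proof.* Choose $y$ with $(1-2y)(1+c_1)=1$. Writing $1-y=(1-2y)+y$ and using (12) and (14), we get

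$$(1-y)(1-\rho_s)\ge\theta+c\min\{s\theta,1\}.$$

Since $m\pi_1\le\mu$, (13) yields

$$U_s\le\mu\binom ms y^{-s}\big(e^{-cn}+e^{-cs\lambda}\big)\qquad(s>s_0).$$

For either choice of $\delta$, the terms containing $e^{-cn}$ sum to at most $\mu(e/(\delta y))^{\delta m}e^{-cn}=o(\mu)$. The other terms are at most $\mu(Cme^{-c\lambda}/s)^s$. They sum to $o(\mu)$ over all $s$ in regime II, and over $s\ge m/\log^2m$ in regime I.

It remains to treat regime I with $2\le s<m/\log^2m$. Here $s\theta=o(1)$ uniformly. If $S$ is a circuit of $\boldsymbol M_i$, then no column in $Z_i$ has exactly one nonzero in $S$. Since $S$ has rank $s-1$, at least $s-1$ columns have two or more nonzeros in $S$. Using $mn\theta^2\le2\lambda^2$,

$$U_s\le m\binom ms\binom n{s-1}(s\theta)^{2(s-1)}(1-s\theta q^s)^{n-s+1}\le m^2(C\lambda^2)^se^{-(1-o(1))s\lambda}.$$

By (7), the sum over $s\ge3$ is $m^2e^{-(3-o(1))\lambda}=o(me^{-\lambda})=o(\mu)$.

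For $s=2$, the two rows have the same nonempty support within $Z_i$. Outside $\mathcal B$, their supports must differ in some column of $\Omega_i$. Choosing a shared column and a differing column bounds the total probability by

$$m^3(n\theta^2)(2n\theta^2)(1-2\theta q^2)^{n-2}=O(m\lambda^4e^{-2\lambda})=o(\mu).\qquad∎$$

### 4.5. Long Circuits

Only the case $n=O(m)$ remains, so $\delta=k^{-1/4}$ and $k\ge c\log m$. We condition on the values and use only Lemma 3(i) and (12), which hold for all deterministic weights.

Consider an $(m-1)\times L$ Bernoulli($\theta$) matrix with fixed nonzero weights. Let $F(L)$ be the supremum, over the weights, of the probability that it has a left null vector with more than $\delta m$ nonzero coordinates.

**Lemma 6.** *Let $u=mke^{-k}$. There is $\zeta=O(k^{-1/8})$ such that*

$$F(m-2+r)\le e^{C(1+u)}\zeta^r\qquad(1\le r\le\Delta).$$

*Proof.* Put $L=m-2+r$, and suppose such a left null vector exists. The right null space then has dimension at least $r$. Let $R$ be the union of the supports of its vectors.

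*Large $R$.* For $j\in R$, deleting column $j$ does not change the left null space. The smaller matrix therefore has a left null vector with more than $\delta m$ nonzeros. Choose one as a function of that matrix alone. Column $j$ is independent of this vector and must be orthogonal to it. For each $j$, this has probability at most $\rho_{\lceil\delta m\rceil}F(L-1)$. By Markov's inequality, outcomes with $|R|\ge\delta L$ have probability at most

$$\delta^{-1}\rho_{\lceil\delta m\rceil}F(L-1)\le Ck^{-1/8}F(L-1).$$

*Small $R$.* The right null space contains a vector whose support is exactly $R$. For a fixed set $R$ of size $t$, apply Lemma 4 to the $m-1$ rows restricted to $R$, with $v=r$ and $y=1/k$. Outcomes with $|R|<\delta L$ then have probability at most $Gk^{-r}$, where

$$G=\sum_{1\le t\le\delta n}\binom nt k^t\exp\{-(m-1)(1-1/k)(1-\rho_t)\}.$$

*Bounding $G$.* By (12), the exponential is at most $e^{-cm}+e^{-ctk}$. The terms containing $e^{-cm}$ sum to at most $(ek/\delta)^{\delta n}e^{-cm}=o(1)$. The others are at most $(enke^{-ck}/t)^t$. They sum to $o(1)$ over all $t$ if $k\ge\log^2m$, and over $t\ge m/\log^4m$ otherwise.

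In the remaining range, $k<\log^2m$ and $t<m/\log^4m$. There $p=\theta$ and $k\theta t\le1$. Lemma 3(i) gives $1-\rho_t\ge\theta t(1-\theta t)$, so

$$(m-1)(1-1/k)(1-\rho_t)\ge t(k-3).$$

These terms of $G$ sum to at most $\exp(nke^{3-k})\le e^{Cu}$. Hence $1+G\le e^{C(1+u)}$.

*Iteration.* For some $\zeta_0=O(k^{-1/8})$ with $\zeta_0\ge1/k$, we have shown

$$F(m-2+r)\le\zeta_0F(m-3+r)+G\zeta_0^r.$$

Starting from $F(m-2)\le1$, induction gives $F(m-2+r)\le(1+rG)\zeta_0^r\le(1+G)(2\zeta_0)^r$. ∎

**Lemma 7.** *The probability that $\mathcal A$ does not occur and some $\boldsymbol M_i$ has a circuit of size greater than $\delta m$ is $o(\mu)$.*

*Proof.* Conditioning on $Z_i$ bounds this probability by $m\Phi$, where

$$\Phi=\sum_{r=1}^{\Delta}\mathbb P(N=m-2+r)\,F(m-2+r).$$

We first bound $u$. If $k>\lambda-1$, then $u=O(1)$ by (11). If $k\le\lambda-1$, then

$$n-m=m(\lambda-k)/k\ge m/k\ge u.$$

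Thus $u=O(\Delta)$ in all cases.

*Case $\Delta=O(k)$.* Either $k\ge\log^2m$, or $\lambda-k=O(k^2/m)=o(1)$. In both situations $u=O(1)$. By (5), successive binomial probabilities from $m-2$ onwards have ratio at most $\Delta/((m-1)\theta)=O(1)$. Lemma 6 gives

$$\Phi\le C\alpha\sum_{r\ge1}(C\zeta)^r=o(\alpha).$$

*Case $\Delta/k\to\infty$.* Here $\lambda=O(k)=o(\Delta)$. Chernoff's bound gives

$$\mathbb P(K\ge\Delta/2)\le(2e\lambda/\Delta)^{\Delta/2}\le e^{-\Delta}.$$

If $K<\Delta/2$, then $r=\Delta-K>\Delta/2$, and Lemma 6 gives $F(m-2+r)\le e^{C\Delta}\zeta^{\Delta/2}\le e^{-\Delta}$. Since $\pi_1\ge q^n\ge e^{-C\lambda}$, we obtain $\Phi\le2e^{-\Delta}=o(\pi_1)$. ∎

Lemmas 1, 2, 5 and 7 prove Theorem 1 in regimes I and II.

### 4.6. Densities Tending to One

In regime III the values are independent and atomless. Almost surely, every minor whose pattern contains a perfect matching is nonzero.

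Put $a=m-1$, and condition on $|Z_i|=L\ge a$. Suppose $\boldsymbol M_i$ has dependent rows but no zero row. By Hall's theorem, it contains an $s\times(L-s+1)$ zero block for some $2\le s\le a$. For a given $s$, this has probability at most

$$T_s=\binom as\binom L{s-1}q^{s(L-s+1)}.$$

For $s\le L/2$, the identity $s(L-s+1)=L+(s-1)(L-s)$ gives $T_s\le q^L(L^3q^{L/2})^{s-1}$. These terms sum to $o(q^L)$ uniformly in $L\ge a$. Their average over $L$ is $o(\pi_1)$.

Terms with $s>L/2$ occur only when $L<2a$. Write $L=m-2+r$ and $t=L-s+1=r+a-s$. Then $T_s\le\chi^t$, where $\chi=2a^2q^{a/2}$. These terms therefore sum to at most $2\chi^r$. There are two cases.

- If $nq\le q^{-a/4}$, then (5) bounds their average by $2\alpha\sum_{r\ge1}(nq\chi)^r=o(\alpha)$.
- If $nq>q^{-a/4}$, then $nq^2/(a\log(2/q))\to\infty$, so (6) gives $\mathbb P(N<2a)=o(\pi_1)$.

Summing over $i$ shows that failure outside $\mathcal A\cup\mathcal B$ has probability $o(\mu)$. This completes the proof of Theorem 1. ∎

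## 5. BEYOND THE UNIVERSAL RANGE

### 5.1. Proof of Theorem 2

We may assume (7). Then regime II applies and $m(\beta+\tau)\to0$. Put $\pi_2=(\theta+q\sigma)^n$.

*Circuits of size at least three.* By Lemmas 5 and 7, circuits of size greater than $s_0$ contribute $o(\mu)$ outside $\mathcal A\cup\mathcal B$. For $3\le s\le s_0$, use (13) with a sufficiently small constant $y$. Lemma 3(ii) then gives $U_s\le\pi_2e^{-cn}=o(\tau)$.

*Circuits of size two.* Such a circuit means that row $r$ equals $a$ times row $r'$ on $Z_i$, for some $a\ne0$. For fixed $a$, one column is consistent with this relation with probability

$$\theta+q(q^2+\theta^2\kappa_a),\qquad\kappa_a=\mathbb P(\xi=a\xi'),$$

where $\xi'$ is an independent copy of $\xi$.

Let $f(v)=\mathbb P(\xi=v)$ and $f_a(v)=f(v/a)$. Then $\kappa-\kappa_a=\frac12\|f-f_a\|^2$. If $f_a=f$, multiplication by $a$ permutes the finite set of heaviest atoms, so $|a|=1$. Hence $\Gamma=\{a:\kappa_a=\kappa\}$ has exactly $w$ elements.

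Fix a heaviest atom $v_*$. If $\|f-f_a\|<f(v_*)/2$, then $f(v_*/a)>f(v_*)/2$, which holds for only finitely many $a$. Thus $\sup_{a\notin\Gamma}\kappa_a<\kappa$.

One nonzero column of a circuit determines $a$. Conditioning on that column shows that circuits with $a\notin\Gamma$ have total probability at most

$$m^3n(\theta+q\sigma-c)^{n-1}=o(\tau).$$

Let $\mathcal E(i,\boldsymbol h)$ be the event that $\boldsymbol h^T\boldsymbol X_0$ vanishes on $Z_i$. Let $\mathcal T$ be the union of the events $\mathcal E(i,\boldsymbol e_r-a\boldsymbol e_{r'})$ over $r<r'$, $i\notin\{r,r'\}$ and $a\in\Gamma$. Each of these events causes failure and has probability $\pi_2$. We have proved

$$P_f=\mathbb P(\mathcal A\cup\mathcal B\cup\mathcal T)+o(\mu+m\tau).\tag{15}$$

*Overlaps.* Note that $\mathcal B_{ir}=\mathcal E(i,\boldsymbol e_r)$. Take two distinct events $\mathcal E(i,\boldsymbol h)$ and $\mathcal E(i',\boldsymbol h')$ among those forming $\mathcal B\cup\mathcal T$. After possibly exchanging them, a column is allowed by the first and forbidden by the second with probability at least $c$:

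- If some $t$ lies in $\operatorname{supp}\boldsymbol h'\setminus\operatorname{supp}\boldsymbol h$, require $x_t\ne0$ and zeros on the rest of $\operatorname{supp}\boldsymbol h\cup\operatorname{supp}\boldsymbol h'\cup\{i'\}$.
- If the supports agree and $i\ne i'$, require $x_i\ne0$, $x_{i'}=0$, and exactly one nonzero on the support.
- If only the sign $a$ differs, require $x_i=0$ and $x_r=x_{r'}\ne0$.

Every pairwise intersection thus has probability at most $e^{-cn}\max\{\pi_1,\pi_2\}$. Bonferroni's inequality gives $\mathbb P(\mathcal B\cup\mathcal T)\sim m(\beta+\tau)$.

The argument for (10) also applies to the events forming $\mathcal T$. Its three bounds become

$$\alpha\pi_2,\qquad\alpha(1-q^2)^\lambda,\qquad\alpha(\sigma^{m/2}+e^{-cm}).$$

For the middle bound, each nonzero of row $t\in\{r,r'\}$ violates the event when the other two rows vanish in that column. Hence $\mathbb P(\mathcal A\cap(\mathcal B\cup\mathcal T))=o(\alpha)$, and (15) becomes

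$$P_f=1-(1-\alpha)^m+m(\beta+\tau)+o(\mu+m\tau).$$

Since $m\alpha=O(1)$ and $m(\beta+\tau)\to0$, this is (4).

*Arbitrary values.* Condition on $\boldsymbol V$. The bounds for circuits of size at least three hold uniformly with $\kappa=1$. A circuit of size two forces two rows to have the same pattern on $Z_i$, which is the event $\mathcal T$ for $\xi\equiv1$. Thus (15) holds as an upper bound with that event, proving the last assertion. ∎

### 5.2. Proofs of the Corollaries

The implications in Corollary 1 follow from (3), because $\log\frac1{1-\varepsilon}\le\log2$.

If $n\ge(1+\eta)n_*$, Chernoff's bound gives $m\alpha\to0$, and (7) holds. Then $m\beta\to0$, by (8) in regime I and by $m\beta\le m^2e^{-\lambda q}$ otherwise.

Suppose instead that $n\le(1-\eta)n_*$. If $n_*=m/q$, then $\alpha\to1$. Otherwise $\theta\le(\log m)/m$, and $m\beta\ge mq^n\ge m^{\eta-o(1)}$. This proves Corollary 1.

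For Corollary 2, the binomial large deviation estimate gives $-\frac1n\log\alpha\to\mathrm{KL}(1/\bar n\,\|\,q)$. Also $\pi_1\le\beta\le m\pi_1$. Apply (4) when $\kappa>0$. When $\kappa=0$, apply Theorem 1(c) and note that the third exponent exceeds the second. ∎

## 6. CONCLUSION

For a complete dictionary with a known Bernoulli pattern, two elementary obstructions account for all but a vanishing fraction of the failure probability. This holds at every density for Gaussian coefficients, and for $\theta\le\theta_0<1/2$ with any nonzero values independent of the pattern. For a fixed iid law with atoms and $\theta$ bounded away from $0$ and $1$, one further obstruction completes the formula. The results concern exact recovery from noiseless data and give no explicit rate for the $o(1)$ terms. Over-complete dictionaries, and laws with atoms when $\theta\to1$, are not covered.
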